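# Faster estimation of local intrinsic dimensionality from distances between neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract** Local intrinsic dimensionality (LID) is usually estimated from the distances between a query point and its nearest neighbors. When the ID function is within $O(t^\rho)$ of its limit $\kappa$ at distance $t$, the best worst-case error of such estimators on $n$ data points has order $n^{-\rho/(2\rho+\kappa)}$. This paper shows that distances among the neighbors give polynomially faster rates, provided that the distance is a metric and that the tail model holds uniformly near the query. We extend the central limit theorem of Amsaleg et al. to pooled estimators. The limiting variance is unchanged, while the effective sample size is multiplied, up to a constant, by the number of pooled points. For locally constant LID with $\kappa\ge3$ and $\rho\le\kappa/2$, the minimax rate over metric spaces is exactly the square of the classical rate. For $\kappa\ge 3$ and $\rho>\kappa/2$, with the model holding at every point, it is faster still: up to logarithmic factors it equals $n^{-2\rho(\kappa+1)/(\kappa(2\rho+\kappa+2))}$. We also treat LID that varies with location, with matching exponents over an explicit range of parameters.

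**Keywords** Intrinsic dimension · Extreme value theory · Regular variation · Minimax estimation · Metric spaces

## 1 Introduction

The difficulty of similarity search, outlier detection and related tasks depends on how quickly a neighborhood fills with data as its radius grows. Local intrinsic dimensionality (LID) measures this growth through the distribution of distances to a query point (Houle 2013). The model requires no coordinates, and its values need not be integers.

Amsaleg et al. (2018) identified LID with the index of regular variation of the distance distribution. They derived several estimators, including that of Hill (1975) and a new family based on regularly varying functions (RV). Their main limit theorem establishes the asymptotic normality of the RV estimators. All of these methods use only distances to the query, and are therefore subject to the lower bounds for tail index estimation. The optimal rate for that problem is due to Hall and Welsh (1984), with finer risk bounds by Drees (2001) and adaptive versions by Carpentier and Kim (2015) and Boucheron and Thomas (2015).

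Distances between pairs of data points have long been used to estimate the global correlation dimension (Grassberger and Procaccia 1983; Takens 1985). Theiler (1990) observed that the error of the correlation integral can scale as $1/n$ in special cases, and Smith (1992) analyzed estimators by treating the pairwise distances as independent. Central limit theorems for counts of close pairs are classical (Jammalamadaka and Janson 1986). On manifolds, Penrose and Yukich (2013) proved a central limit theorem for the averaged estimator of Levina and Bickel (2004) with a fixed number of neighbors. Recent work on manifolds includes Ong et al. (2026) and Seo et al. (2026). For LID itself, the closest proposal is the tight-locality estimator of Amsaleg et al. (2019), which uses the distances within a neighborhood; Péter et al. (2026) study bagging. To our knowledge, the best rate attainable from the full matrix of distances has not been determined before.

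We assume that the distance is a metric, and that the ID function at a point $y$ near the query $q$ differs from $\kappa$ by $O(t^\rho+d(q,y)^\beta)$ at distance $t$. Here $\rho\le\beta\le\infty$ are known. This asks more than a condition at the query alone, but we show that the extra assumption does not improve the rate of estimators based on query distances. The contributions are as follows.

- A central limit theorem for pooled RV estimators, with the variance found by Amsaleg et al. (2018) and a larger normalizing factor (Theorem 2).
- An estimator that improves polynomially on the Hall–Welsh rate for all $\kappa\ge2$ and $\beta\ge\rho$ (Theorem 3).
- For $\kappa\ge3$, a lower bound over metric spaces for every estimator based on the distance matrix (Theorem 4). It matches the upper bound up to constants when $1/\rho-1/\beta\ge2/\kappa$. It matches up to logarithms on a further explicit range, and for all $\rho$ when the model holds everywhere with constant LID.

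The last two results exhibit a change of regime. For constant LID and $\rho\le\kappa/2$, the distance matrix yields the same rate as $n^2$ independent distances. When the model holds everywhere and $\rho>\kappa/2$, it yields a strictly faster rate, because the triangle inequality can be used to cancel sampling noise.

Section 2 recalls the existing limit theorem, and Sect. 3 introduces the model. The estimators are analyzed in Sect. 4 and the lower bounds are proved in Sect. 5. Section 6 lists the cases left open.

## 2 Continuous intrinsic dimension

Let $(M,d)$ be a separable metric space, let $\mu$ be a Borel probability measure with support $M$, and let $q\in M$ be the query. We write $B(y,t)$ for a closed ball, and $F_y(t)=\mu(B(y,t))$ for the distribution of distances to $y$.

**Definition 1** (Houle 2013) Where $F_y$ is positive and differentiable, the *ID function* at $y$ is $\mathrm{ID}_y(t)=tF_y'(t)/F_y(t)$. The *LID* at $y$ is its limit as $t\to0$.

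The data $X_1,\dots,X_n$ are independent with law $\mu$. An *estimator* is a measurable function of the distances among $q,X_1,\dots,X_n$. The space and the measure are otherwise unknown. An estimate whose formula is undefined is set to zero.

Fix $\alpha,\tau\in\mathbb R^J$ with $\alpha^\top\tau\ne0$. For a nondecreasing function $C$, let

$$\mathrm{RV}(C)=\frac{\sum_{j}\alpha_j\ln[C((1+\tau_j\delta)r)/C(r)]}{\sum_j\alpha_j\ln(1+\tau_j\delta)},\qquad V_{\alpha,\tau}=\frac{\alpha^\top S\alpha}{(\alpha^\top\tau)^2},$$

where $S_{jl}=\min(|\tau_j|,|\tau_l|)\,\mathbb I[\tau_j\tau_l>0]$. The result to be improved reads as follows in our notation. It is not used in the proofs.

**Theorem 1** (Amsaleg et al. 2018, Theorem 5) *Let $F_q(t)=t^\kappa\ell(1/t)$ with $\ell$ slowly varying, and suppose that $\varepsilon_q(x)=x\ell'(x)/\ell(x)$ is ultimately non-increasing. Let $r,\delta\to0$ in such a way that $N_0=nF_q(r)\delta\to\infty$ and $\sqrt{N_0}\,\varepsilon_q(1/[(1+\delta\max_j\tau_j)r])\to0$. If $\hat F_q$ is the empirical distribution function of the query distances, then*

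$$\sqrt{N_0}\,\big(\mathrm{RV}(\hat F_q)-\kappa\big)\Rightarrow\mathcal N(0,\kappa V_{\alpha,\tau}).$$

Since $\varepsilon_q(1/t)=\kappa-\mathrm{ID}_q(t)$, the bias condition in this theorem is a bound on the ID function at the query.

## 3 A neighborhood model

We now impose a bound of the same kind near the query. Fix $L\ge2$, $0<\rho<\infty$ and $\beta\in[\rho,\infty]$, with the convention that $s^\infty=0$ for $s<1$.

**Definition 2** The class $\mathcal C(\kappa)$ consists of all $(M,d,\mu,q)$ with the following property. Whenever $d(q,y)<1$, the function $F_y$ is locally absolutely continuous on $(0,1]$, satisfies $F_y(1)\ge1/L$, and obeys

$$|\mathrm{ID}_y(t)-\kappa|\le L\big(t^\rho+d(q,y)^\beta\big)\quad\text{for almost all }t\in(0,1].\tag{1}$$

The subclass $\mathcal C^\circ(\kappa)$ requires these conditions at every $y\in M$, without the term $d(q,y)^\beta$. Rates for $\mathcal C^\circ$ are computed with $\beta=\infty$.

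For example, a positive $C^2$ density on $\mathbb R^\kappa$ satisfies (1) with $\rho=2$ and $\beta=\infty$, for some $L$. A finite $\beta$ allows the LID to vary with location.

The Hall–Welsh rate is $n^{-\gamma_0}$, and our rate will be $n^{-\gamma}$, where

$$\gamma_0=\frac1{2+\kappa/\rho},\qquad \gamma=\max\left\{\frac{2}{2+\kappa/\rho+\kappa/\beta},\ \frac{2+2/\kappa}{2+(\kappa+2)/\rho+\kappa/\beta}\right\}.\tag{2}$$

The first entry of the maximum exceeds $\gamma_0$, and equals $2\gamma_0$ when $\beta=\infty$. It is the exponent suggested by treating pairs as independent. Exponents of this form also occur in other problems driven by close pairs (Kennedy et al. 2024). We further set

$$\Delta=\frac1\rho-\frac1\beta,\qquad \Delta_*=\frac{2\kappa+4}{\kappa^2+6\kappa+4}<\frac2\kappa .$$

**Lemma 1** *For $n\ge2$, let $\eta=n^{-\gamma}$, $r=\eta^{1/\rho}$, $R=\eta^{1/\beta}$ and $\nu=nr^\kappa$. Then $r\le R$, and:*

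1. *$n^2(rR)^\kappa\eta^2\max(1,\nu)^{2/\kappa}=1$ and $nR^\kappa\ge1$;*
2. *$\nu\le1$ if and only if $\Delta\ge2/\kappa$, which is also when the first entry in (2) attains the maximum;*
3. *if $\Delta\ge\Delta_*$, then $r/R\le\eta\sqrt{nR^\kappa}$.*

*Proof* The product in the first claim is the maximum of two increasing functions of $\eta$. They equal 1 at the two powers of $n$ specified by (2), and this proves the identity. If $nR^\kappa<1$, then $\nu<1$ and the product would be less than 1.

Since $r/R=\eta^\Delta$, the identity can be written as $\nu^2\max(1,\nu)^{2/\kappa}=\eta^{\kappa\Delta-2}$. This gives the second claim.

Finally, $\eta\sqrt{nR^\kappa}=\nu^{-1/2}\max(1,\nu)^{-1/\kappa}$. This is at least 1 if $\nu\le1$. Otherwise it equals $\eta^{(\kappa+2)(2-\kappa\Delta)/(4\kappa+4)}$, and that exponent is at most $\Delta$ exactly when $\Delta\ge\Delta_*$. □

We use $\lesssim$ and $\asymp$ for comparisons up to constants that do not depend on $n$ or on the member of the class. A bound $\xi_n=O_P(b_n)$ is *uniform* over a class if $\lim_{C\to\infty}\limsup_n\sup\Pr[|\xi_n|>Cb_n]=0$, the supremum being over the class.

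## 4 Estimation

### 4.1 Pooled neighbor counts

Given radii $0<r\le R$, possibly depending on $n$, define

$$a(y)=\big(1-d(q,y)/R\big)_+,\qquad \hat C(t)=\sum_{i\ne j}a(X_i)\,\mathbb I[d(X_i,X_j)\le t].$$

Let $\hat C_2$ be the same sum with $a^2$ in place of $a$. Write $p=F_q(r)$, $P=F_q(R)$, and $I_k=\int a(y)^kF_y(r)\,d\mu(y)$ for $k=1,2$. In this subsection and the next, the following condition replaces Definition 2.

**Condition A** There are constants $\kappa>0$ and $\Lambda$, and a sequence $\varepsilon\to0$, such that $F_q(3R)\le\Lambda F_q(R/2)$ and, for every $y\in B(q,3R)$:

- $p/\Lambda\le F_y(r)\le\Lambda p$;
- $F_y$ is absolutely continuous on $[r/2,2r]$, with $|\mathrm{ID}_y-\kappa|\le\varepsilon$ almost everywhere there.

Under this condition $I_1\asymp I_2\asymp pP$. Also, $n^2pP\to\infty$ implies $nP\to\infty$, because $p\le P$.

Consider a uniformly bounded function $\psi$ that vanishes on $(2r,\infty)$. Set

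$$H(x,y)=(a(x)+a(y))\psi(d(x,y)),\qquad g(y)=\int H(x,y)\,d\mu(x),\qquad\theta=\int g\,d\mu,$$

and $H^\circ(x,y)=H(x,y)-g(x)-g(y)+\theta$. The Hoeffding decomposition is

$$T_\psi:=\sum_{i\ne j}a(X_i)\psi(d(X_i,X_j))=\binom n2\theta+(n-1)\sum_i(g(X_i)-\theta)+\sum_{i<j}H^\circ(X_i,X_j).\tag{3}$$

**Lemma 2** *Assume Condition A. Suppose that $|\int\psi\,dF_y|\le e$ and $\int|\psi|\,dF_y\le u$ for all $y\in B(q,3R)$. Then the three terms of (3) have $L^2$ norms at most constant multiples of*

$$n^2Pe,\qquad \sqrt{n^3P}\,(e+ur/R),\qquad\sqrt{n^2Pu}.$$

*Proof* The kernel $H$ vanishes unless both arguments lie in $B(q,3R)$, a set of mass $O(P)$. By symmetry, $\theta=2\int a(y)\int\psi\,dF_y\,d\mu(y)$, so that $|\theta|\lesssim Pe$. The function $a$ is $(1/R)$-Lipschitz. Writing $a(x)+a(y)=2a(y)+(a(x)-a(y))$ therefore gives $|g|\le2e+2ur/R$. The summands of the last term are uncorrelated, and $\mathrm E(H^\circ)^2\le\mathrm EH^2\lesssim Pu$. □

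Take $\psi=\mathbb I_{[0,r]}$, and note that the proof applies equally to $a^2$. If $n^2pP\to\infty$, we obtain

$$\hat C(r)/(n^2I_1)\to1,\qquad\hat C_2(r)/(n^2I_2)\to1\quad\text{in probability}.\tag{4}$$

The simplest pooled estimator is a version of the expansion dimension of Karger and Ruhl (2002).

**Lemma 3** *Assume Condition A and $n^2pP\to\infty$. Then $\tilde\kappa=\log_2[\hat C(2r)/\hat C(r)]$ satisfies*

$$\tilde\kappa-\kappa=O_P\left(\varepsilon+\frac1{\sqrt{n^2pP}}+\frac{r/R}{\sqrt{nP}}\right).$$

*Proof* For $\psi=2^{-\kappa}\mathbb I_{[0,2r]}-\mathbb I_{[0,r]}$ we have $\tilde\kappa-\kappa=\log_2(1+T_\psi/\hat C(r))$. Integrating $\mathrm{ID}_y(t)/t$ over $[r,2r]$ shows that Lemma 2 applies with $e\lesssim\varepsilon p$ and $u\lesssim p$. The claim follows from (4). □

If the conditions on $F_y$ hold throughout $M$, we may instead take $a\equiv1$ and $P=1$. The same proofs then apply, with the terms in $r/R$ deleted.

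### 4.2 Estimation using regularly varying functions

We use the following form of de Jong (1987, Proposition 3.2). Let $H^\circ$ be a bounded symmetric kernel, depending on $n$, with $\int H^\circ(x,y)\,d\mu(y)=0$. Put $s(x)=\int H^\circ(x,y)^2d\mu(y)$ and $\sigma^2=\int s\,d\mu$, and let $G(x,y)=\int H^\circ(x,z)H^\circ(z,y)\,d\mu(z)$. If

$$n^{-2}\,\mathrm E(H^\circ)^4+n^{-1}\,\mathrm Es^2+\mathrm EG^2=o(\sigma^4),\tag{5}$$

then $\sum_{i<j}H^\circ(X_i,X_j)$, divided by its standard deviation, is asymptotically standard normal.

**Theorem 2** *Assume Condition A, with $\delta\to0$ and $r/R\to0$, and let*

$$N=\frac{n^2\delta I_1^2}{2I_2}\asymp nF_q(R)\cdot nF_q(r)\delta .$$

*If $N\to\infty$, $\sqrt N\varepsilon\to0$ and $np\delta(r/R)^2\to0$, then*

$$\sqrt N\,\big(\mathrm{RV}(\hat C)-\kappa\big)\Rightarrow\mathcal N(0,\kappa V_{\alpha,\tau}).$$

*The same holds with $N$ replaced by $\hat N=\delta\hat C(r)^2/(2\hat C_2(r))$.*

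*Proof* Let $\psi_j=(1+\tau_j\delta)^{-\kappa}\mathbb I_{[0,(1+\tau_j\delta)r]}-\mathbb I_{[0,r]}$ and $\psi=\sum_j\alpha_j\psi_j$. Up to an error $O(\delta)$ on $[0,2r]$, the function $\psi_j$ is $\operatorname{sign}\tau_j$ times the indicator of the interval between $r$ and $(1+\tau_j\delta)r$. Condition A therefore gives, uniformly for $y\in B(q,3R)$,

$$\Big|\int\psi_j\,dF_y\Big|\lesssim\varepsilon\delta p,\qquad\int|\psi_j|\,dF_y\lesssim\delta p,\qquad\int\psi_j\psi_l\,dF_y=\kappa\delta F_y(r)(S_{jl}+o(1)).\tag{6}$$

Put $u=\delta p$, so that $N\asymp n^2uP$. By Lemma 2, the first two terms of (3), divided by $\sqrt N$, have norms

$$O(\sqrt N\varepsilon)\qquad\text{and}\qquad O\big(\sqrt{nu}\,(\varepsilon+r/R)\big).$$

Both tend to zero, since $nu\lesssim N$. In particular, $T_{\psi_j}=O_P(\sqrt N)$ and $T_{\psi_j}/\hat C(r)=O_P(\delta/\sqrt N)$. Expanding the logarithms and using (4), we find

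$$\mathrm{RV}(\hat C)-\kappa=\frac{\sum_j\alpha_j\ln(1+T_{\psi_j}/\hat C(r))}{\sum_j\alpha_j\ln(1+\tau_j\delta)}=\frac{\sum_{i<j}H^\circ(X_i,X_j)}{n^2I_1\,\delta\,\alpha^\top\tau}+o_P(N^{-1/2}).\tag{7}$$

Wherever $H\ne0$, we have $(a(x)+a(y))^2=4a(y)^2+O(r/R)$. Moreover $\mathrm Eg^2\lesssim u^2P$. Hence (6) gives

$$\sigma^2=\mathrm EH^2-2\mathrm Eg^2+\theta^2=4\kappa\delta I_2\,(\alpha^\top S\alpha+o(1)).$$

Here $\alpha^\top S\alpha>0$. Indeed, it is the squared $L^2$ norm of a combination of signed interval indicators whose integral is $\alpha^\top\tau\ne0$. Thus $\sigma^2\asymp uP$.

It remains to verify (5). The kernel is bounded, so $\mathrm E(H^\circ)^4\lesssim\sigma^2$. Since $s\lesssim u$, we have $\mathrm Es^2\lesssim u\sigma^2$. By Schur's test, the integral operator with kernel $H$ has norm $O(u)$. The same is true of $H^\circ$, its compression to the functions of mean zero, so $\mathrm EG^2\lesssim u^2\sigma^2$. The left side of (5), divided by $\sigma^4$, is therefore

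$$O\left(\frac1{n^2uP}+\frac1{nP}+\frac uP\right)\to0 .$$

The leading term of (7) is thus asymptotically normal. Its variance is asymptotic to $2\kappa I_2V_{\alpha,\tau}/(n^2\delta I_1^2)=\kappa V_{\alpha,\tau}/N$. The last assertion follows from (4). □

Compared with Theorem 1, the effective sample size gains a factor of order $nF_q(R)$, and no monotonicity is assumed.

To apply the theorem in $\mathcal C(\kappa)$, take the radii of Lemma 1 divided by 4. Integrating (1) gives $\ln F_y(t)=\kappa\ln t+O(1+\eta\ln(1/t))$ on $B(q,3R)$. For any fixed $C$, it follows that

$$F_y(t)\asymp t^\kappa\qquad\text{for }y\in B(q,3R),\quad n^{-C}\le t\le1.\tag{8}$$

Condition A thus holds with $\varepsilon\lesssim\eta$. When $\Delta\ge2/\kappa$, Theorem 2 applies with $\sqrt N\asymp\sqrt\delta\,n^\gamma$, where $\delta$ may tend to zero arbitrarily slowly.

### 4.3 Estimation using optimized weights

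When the balls of radius $r$ overlap heavily, the fixed weights $a(X_i)$ can be improved. Each point near the query supplies an almost unbiased estimating equation for $\kappa$, and we choose a convex combination of these equations with small variance. The principle is that of the generalized method of moments (Hansen 1982). The existence of good weights will follow from stratified sampling (Haber 1966).

**Theorem 3** *Let $\mathcal K\subset[2,\infty)$ be compact. There is an estimator $\hat\kappa$, depending on $\rho$ and $\beta$ but not on $\kappa$, such that uniformly over $\kappa\in\mathcal K$ and $\mathcal C(\kappa)$,*

$$\hat\kappa-\kappa=\begin{cases}O_P(n^{-\gamma})&\text{if }\Delta\ge2/\kappa,\\ O_P(n^{-\gamma}\ln^3n)&\text{if }\Delta_*\le\Delta<2/\kappa,\\ O_P(n^{-\gamma_*}\ln^3n)&\text{if }\Delta<\Delta_*,\end{cases}\qquad\frac1{\gamma_*}=\frac{2\kappa(\kappa+4)}{\kappa^2+6\kappa+4}+\frac\kappa\beta .$$

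*Both $\gamma$ and $\gamma_*$ exceed $\gamma_0$. Over $\mathcal C^\circ(\kappa)$, there is an estimator satisfying the first bound for $\rho\le\kappa/2$ and the second for every $\rho>\kappa/2$.*

*Proof* We treat $\mathcal C(\kappa)$ first. The inequality $1/\gamma_*<2+\kappa/\rho$ is immediate from $\beta\ge\rho$. If $\Delta<\Delta_*$, we decrease $\rho$ until $\Delta=\Delta_*$. This enlarges the class, and substitution in (2) turns $\gamma$ into $\gamma_*$. We may therefore assume $\Delta\ge\Delta_*$.

Split the data into five equal parts. As this affects only constants, we let each part have size $n$.

*Step 1: tuning.* Let $x_k$ be the $k$-th smallest query distance in the first part, where $k=\lfloor\sqrt n\rfloor$, and put $\kappa_0=\ln2/\ln(x_{2k}/x_k)$. Concentration of uniform order statistics and (1) give

$$\ln2+O_P(k^{-1/2})=\ln\frac{F_q(x_{2k})}{F_q(x_k)}=\big(\kappa+O(x_{2k}^\rho)\big)\ln\frac{x_{2k}}{x_k},\qquad x_{2k}=O_P(n^{-1/(2\kappa)}).$$

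Hence $|\kappa_0-\kappa|\le1/\ln n$ with probability tending to 1. Our parameters are

$$r=\tfrac14\eta^{1/\rho},\quad R=\tfrac14\eta^{1/\beta},\quad\nu=nr^\kappa,\quad m=\Big\lfloor\frac n{\ln^2n}\Big\rfloor,\quad h=\Big(\frac{\ln^4n}n\Big)^{1/\kappa},\quad\lambda=r^\kappa\Big(\frac hr\Big)^2 .$$

Their exponents, including the adjustment of $\rho$, are locally Lipschitz in $\kappa$. Computing them from $\kappa_0$ therefore changes them by bounded factors, which does not affect the bounds below. We condition on the first part and treat the parameters as fixed.

*Step 2: a preliminary estimate.* Compute $\tilde\kappa$ from the second part. By (8) and Lemmas 1 and 3,

$$\tilde\kappa-\kappa=O_P\big(\eta\max(1,\nu)^{1/\kappa}\big).$$

If the computed value of $\nu$ is below $\ln^5n$, return $\hat\kappa=\tilde\kappa$. This meets the required bounds. In particular it covers $\Delta\ge2/\kappa$, where $\nu\lesssim1$.

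Otherwise $\nu\gtrsim\ln^5n$, and so $h/r\to0$. Define

$$\zeta=\frac{h/r}{\sqrt{mr^\kappa}}\asymp\nu^{-1/2-1/\kappa}(\ln n)^{1+4/\kappa}.$$

By Lemma 1, $\eta\asymp\nu^{-1/2-1/\kappa}(nR^\kappa)^{-1/2}$ and $r/R\lesssim\nu^{-1/2-1/\kappa}$. The error of $\tilde\kappa$ is $O_P(1/\nu)$, since $nR^\kappa\ge\nu$. As $\kappa\ge2$, we obtain

$$\eta+r/R+|\tilde\kappa-\kappa|=O_P(\zeta).\tag{9}$$

We condition on the second part, on an event of arbitrarily high probability on which (9) holds with a fixed constant.

*Step 3: the estimator.* With $s=d(x,y)/r$, define

$$A_0(x,y)=(1-s)_+^2,\qquad A_1(x,y)=2s(1-s)_+,\qquad K=A_1-\tilde\kappa A_0 .$$

These kernels are symmetric and bounded, vanish for $d(x,y)\ge r$, and are $O(1/r)$-Lipschitz in each variable. For $x\in B(q,3R)$,

$$\int A_0(x,\cdot)\,d\mu=\int_0^12(1-s)F_x(rs)\,ds,\qquad\int A_1(x,\cdot)\,d\mu=\int_0^12(1-s)F_x(rs)\,\mathrm{ID}_x(rs)\,ds .$$

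Consequently,

$$\int A_0(x,\cdot)\,d\mu\asymp r^\kappa,\qquad\Big|\int(A_1-\kappa A_0)(x,\cdot)\,d\mu\Big|\lesssim\eta r^\kappa.\tag{10}$$

Take $m$ points from the third part, and call those in $B(q,R)$ the *anchors* $Z_b$. For a real vector $w$ indexed by the anchors, put

$$f_w=\sum_bw_bK(Z_b,\cdot),\qquad g_w=\sum_bw_bA_0(Z_b,\cdot),\qquad Q(w)=\|f_w\|^2+\lambda|w|^2,$$

where $\|\cdot\|$ is the norm of $L^2(\mu)$ and $|\cdot|$ is the Euclidean norm. Let $\hat Q$ be the same form with $\mu$ replaced by the empirical measure of the fourth part. Let $\hat w$ minimize $\hat Q$ over probability vectors. With sums running over the fifth part, we return

$$\hat\kappa=\tilde\kappa+\frac{\sum_if_{\hat w}(X_i)}{\sum_ig_{\hat w}(X_i)}.$$

*Step 4: good weights exist.* Choose a maximal $h$-separated subset of $M$. Partition $M$ into Borel cells, each containing the open ball of radius $h/2$ about one of these points and lying within distance $h$ of it. Retain the cells that meet $B(q,R)$. By (8), each has mass of order $h^\kappa$, so there are $O(n)$ of them.

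Let $N_c$ be the number of the $m$ points that fall in cell $c$. Since $mh^\kappa\asymp\ln^2n$, the Chernoff bound shows that, with probability tending to 1,

$$m\mu(c)/2\le N_c\le2m\mu(c)\quad\text{for all retained cells}.$$

On this event, every ball of radius $2r$ contains $O(mr^\kappa)$ anchors.

For an anchor $Z_b\in c$, set $v_b=a(Z_b)\mu(c)/N_c$. Then $\sum_bv_b\asymp R^\kappa$ and $|v|^2\lesssim R^\kappa/m$. Given their cells, the $m$ points are independent with laws $\mu(\cdot\mid c)$. For $y\in B(q,2R)$, the conditional mean of $f_v(y)$ is therefore

$$\int a(x)K(x,y)\,d\mu(x)=a(y)\int K(x,y)\,d\mu(x)+O(r^\kappa\, r/R)=O(r^\kappa\zeta),$$

by (9) and (10). The function $a(\cdot)K(\cdot,y)$ oscillates by $O(h/r)$ on each cell, and vanishes on cells that miss $B(y,r)$. The conditional variance of $f_v(y)$ is thus at most a constant times

$$(h/r)^2\sum_{c\,\cap B(y,r)\neq\emptyset}\frac{\mu(c)^2}{N_c}\lesssim\frac{(h/r)^2r^\kappa}m=r^{2\kappa}\zeta^2 .$$

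As $f_v$ vanishes outside $B(q,2R)$, we get $\|f_v\|^2=O_P(R^\kappa r^{2\kappa}\zeta^2)$. The term $\lambda|v|^2$ obeys the same bound. The probability vector $w^*=v/\sum_bv_b$ therefore satisfies

$$Q(w^*)=O_P(r^{2\kappa}R^{-\kappa}\zeta^2).\tag{11}$$

*Step 5: good weights are found.* Let $w$ be any real vector, and let $y\in B(q,2R)$. For $y'\in B(y,h)$, the Cauchy–Schwarz inequality gives

$$|f_w(y)-f_w(y')|^2\lesssim(h/r)^2\,mr^\kappa\,|w|^2=m\lambda|w|^2 .$$

The average of $f_w^2$ over $B(y,h)$ is at most $\|f_w\|^2/F_y(h)\lesssim m\|f_w\|^2$. Hence

$$f_w(y)^2+\lambda|w|^2\lesssim m\,Q(w)\qquad\text{for all }y\in M\text{ and all }w.\tag{12}$$

We apply the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). For $n$ independent positive semidefinite matrices of order $D$, each with mean the identity and norm at most $b$, the smallest eigenvalue of their average is below $1/2$ with probability at most $De^{-n/(8b)}$.

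In a basis orthonormal for $Q$, the form $\hat Q$ is such an average, with $D\le m$ and, by (12), $b\lesssim m$. Thus $Q\le2\hat Q$ with probability tending to 1. On that event $Q(\hat w)\le2\hat Q(\hat w)\le2\hat Q(w^*)$. Since $w^*$ is independent of the fourth part, Markov's inequality and (11) yield

$$\|f_{\hat w}\|=O_P(r^\kappa R^{-\kappa/2}\zeta),\qquad|\hat w|^2=O_P\big(1/(mR^\kappa)\big).$$

By Cauchy–Schwarz again, $\|g_{\hat w}\|^2\lesssim mr^\kappa\cdot r^\kappa|\hat w|^2=O_P(r^{2\kappa}R^{-\kappa})$.

*Step 6: the error.* Condition on the first four parts, and write

$$\hat\kappa-\kappa=\frac{n^{-1}\sum_i[f_{\hat w}+(\tilde\kappa-\kappa)g_{\hat w}](X_i)}{n^{-1}\sum_ig_{\hat w}(X_i)}.$$

Because $\hat w$ is a probability vector, (10) shows that the numerator has mean $O(\eta r^\kappa)$ and that the denominator has mean of order $r^\kappa$. Their standard deviations are $O_P(r^\kappa\zeta/\sqrt{nR^\kappa})$ and $O_P(r^\kappa/\sqrt{nR^\kappa})=o_P(r^\kappa)$, respectively. Therefore

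$$\hat\kappa-\kappa=O_P\big(\eta+\zeta/\sqrt{nR^\kappa}\big)=O_P\big(\eta(\ln n)^{1+4/\kappa}\big),$$

as required.

For $\mathcal C^\circ(\kappa)$, take $a\equiv1$ and $R=1$, and replace every ball about $q$ in Steps 2–6 by $M$. The terms in $r/R$ disappear. They were the only reason for requiring $\Delta\ge\Delta_*$, so $\rho$ need not be decreased. □

## 5 Lower bounds

A lower bound must account for the rigidity of distance matrices. In a space such as a circle, exact relations among a few distances can reveal an arbitrarily small change in the metric. We remove this rigidity by randomizing the metric at every scale, while keeping all distance distributions fixed. The randomization adapts the nested digit scrambling of Owen (1995) to pairs of points.

### 5.1 Scrambled metrics

Let $\kappa\ge3$, and let $M=\{0,1\}^{\mathbb N}$ carry the fair product measure $\mu$. For $x\ne y$, let $j=j(x,y)\ge1$ be the first position at which $x$ and $y$ differ. Write $x_{<i}$ for the prefix of length $i-1$. Put $b_l=\lfloor\kappa l\rfloor$, so that $b_l-b_{l-1}\ge3$.

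Assign a *mask* $\omega\{s,s'\}\in\{0,1\}$ to every unordered pair of distinct binary words of equal length. For $i>j$ and $c=1,2,3$, define

$$\xi_i(x,y)=x_i\oplus y_i\oplus\omega\{x_{<i},y_{<i}\},\qquad U_c(x,y)=\sum_{l\ge1}2^{-l}\,\xi_{j+b_{l-1}+c}(x,y).$$

Finally, set $d_0(x,x)=0$ and

$$d_0(x,y)^\kappa=2^{-j}\,(1+U_1)(1+U_2/20)(1+U_3/20).\tag{13}$$

**Lemma 4** *For every choice of masks, $d_0$ is a metric that induces the product topology. There is an absolute constant $c_0>1/2$ such that $F_x(t)=c_0t^\kappa$ for all $x\in M$ and $t\in[0,1]$.*

*Proof* The function $d_0$ is symmetric and comparable to $2^{-j/\kappa}$. Any three distinct points can be labeled so that $j(x,y)=j(x',y)=j<j'=j(x,x')$. Then

$$d_0(x,x')\le(1.05^2\,2^{-j})^{1/\kappa}\le d_0(x,y)+d_0(x',y).$$

Choose $l\ge0$ with $b_l<j'-j\le b_{l+1}$. The first $l$ digits of $U_c(x,y)$ and $U_c(x',y)$ agree, so these numbers differ by at most $2^{-l}$. The partial derivatives of $(1+u_1)(1+u_2/20)(1+u_3/20)$ sum to less than $3/2$ on $[0,1]^3$, and $v^{1/\kappa}$ has slope at most $1/3$ for $v\ge1$. Therefore

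$$|d_0(x,y)-d_0(x',y)|\le2^{-j/\kappa}\,2^{-(l+1)}\le2^{-j'/\kappa}\le d_0(x,x').$$

This proves the triangle inequality.

Now fix $x$ and let $Y\sim\mu$. The event $j(x,Y)=j$ has probability $2^{-j}$. Given this event, each $\xi_i$ is the fair bit $Y_i$ added to a function of earlier bits. Hence $U_1,U_2,U_3$ are independent and uniform on $[0,1]$, independently of $j$. It follows that $2^{-j}(1+U_1)$ is uniform on $[0,1]$ and independent of $W=(1+U_2/20)(1+U_3/20)\ge1$. For $t\le1$ we obtain $F_x(t)=t^\kappa\,\mathrm E[1/W]$. □

The purpose of the three factors in (13) is to make the logarithm of a distance smoothly distributed, even when its leading digits are known. We write $\mathsf H$ for the Hellinger distance, the $L^2$ distance between square roots of densities.

**Lemma 5** *Let $j\ge1$ be fixed, and let $U_1,U_2,U_3$ be independent and uniform on subintervals of $[0,1]$ of length $2^{-l}$. Let $Y$ be the logarithm of the right side of (13). For $y_0\in\mathbb R$ and $0\le\vartheta\le1/2$, put $T_\vartheta(y)=y+\vartheta(y_0-y)_+$. Then*

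$$\mathsf H\big(Y,T_\vartheta(Y)\big)\lesssim\vartheta\,2^l\,\big(1+(y_0+j\ln2)_+\big),$$

*and the distance is zero if $y_0+j\ln2\le0$.*

*Proof* The last assertion holds because $Y\ge-j\ln2$.

The logarithm of each of the three factors has density proportional to $e^y$ on an interval whose length has order $2^{-l}$. The density of $Y$ is therefore proportional to $e^yb(y)$, where $b$ is a convolution of three interval indicators. We have $\int b\asymp8^{-l}$, and the support of $b$ has length $O(2^{-l})$.

The derivative $b'$ is 2-Lipschitz. Thus $0\le b(y)+tb'(y)+t^2$ for all $t$, which gives $b'^2\le4b$. In other words, $\sqrt b$ is 1-Lipschitz. The square root $\phi$ of the density of $Y$ consequently satisfies $\|\phi'\|_2^2\lesssim1+2^{-l}/8^{-l}\lesssim4^l$.

Let $\phi_s=(\phi\circ T_s)\sqrt{T_s'}$, the square root of the density of $T_s^{-1}(Y)$. Differentiating in $s$ and substituting $z=T_s(y)$ gives

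$$\|\partial_s\phi_s\|_2\le\frac{\|(y_0-z)_+\,\phi'(z)\|_2+1/2}{1-s}\lesssim2^l\big(1+(y_0+j\ln2)_+\big).$$

Integrate over $s\in[0,\vartheta]$, and use the invariance of $\mathsf H$ under the bijection $T_\vartheta$. □

### 5.2 Optimality of the rates

**Theorem 4** *Let $\kappa\ge3$. There is $c>0$ such that, for every $n\ge2$ and every estimator, some member of $\mathcal C(\kappa)\cup\mathcal C(\kappa+2cn^{-\gamma})$ makes the error at least $cn^{-\gamma}$ with probability at least $1/3$. If $\beta=\infty$, the classes $\mathcal C$ may be replaced by $\mathcal C^\circ$.*

*For estimators that use only distances to the query, the same statement holds over $\mathcal C^\circ$ with $\gamma_0$ in place of $\gamma$.*

*Proof* Take $\eta,r,R,\nu$ from Lemma 1, and put $\kappa'=\kappa+2c\eta$ with $c\le1/2$.

*Step 1: two models.* By Lemma 4, $(M,d_0,\mu,q)$ belongs to $\mathcal C^\circ(\kappa)$ for all masks and all $q$. Let $\Gamma$ be the set of sequences that share their first $j_0=\lfloor\kappa\log_2(1/R)\rfloor$ bits with $q$. Then $\mu(\Gamma)\le2R^\kappa$, and all distances between $\Gamma$ and its complement are at least $R$. Define

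$$\varphi(t)=\begin{cases}r(t/r)^{\kappa/\kappa'}&\text{if }t<r,\\ t&\text{if }t\ge r.\end{cases}$$

Let $d_1=\varphi\circ d_0$ on $\Gamma\times\Gamma$, and $d_1=d_0$ elsewhere.

The function $\varphi$ is increasing and $\varphi(t)/t$ is non-increasing, so $\varphi\circ d_0$ is a metric. Since $R\ge r$, a triangle with at least two vertices in $\Gamma$ has $d_1=\varphi\circ d_0$ on all sides. Any other triangle has $d_1=d_0$ on all sides. Thus $d_1$ is a metric.

Under $d_1$, a point $y\in\Gamma$ has $\mathrm{ID}_y(t)=\kappa'$ for $t<r$. For $r<t<1$ it has $\mathrm{ID}_y(t)=\kappa$, and there $\kappa'-\kappa\le\eta\le t^\rho$. A point $y\notin\Gamma$ has $\mathrm{ID}_y=\kappa$ on $(0,1)$, and $\kappa'-\kappa\le R^\beta\le d_1(q,y)^\beta$. In both cases $F_y(1)=c_0$. Hence the second model belongs to $\mathcal C(\kappa')$. If $\beta=\infty$, then $\Gamma=M$ and it belongs to $\mathcal C^\circ(\kappa')$.

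*Step 2: conditional independence.* Draw the masks as independent fair bits, and draw $X_0=q,X_1,\dots,X_n$ independently from $\mu$. The points are almost surely distinct.

For a pair $e$ of these points, let $j_e$ be the first position at which they differ. Let $l_e\ge0$ be the least $l$ such that neither member of $e$ shares its first $j_e+b_l$ bits with a point outside $e$. The masks used by $e$ at positions beyond $j_e+b_{l_e}$ are used by no other pair. We call them *private*.

Condition on the points and on all masks that are not private. The variables $Y_e=\kappa\ln d_0(e)$ are then independent, and $Y_e$ has the form in Lemma 5 with $j=j_e$ and $l=l_e$. Passing from $d_0$ to $d_1$ replaces $Y_e$ by $T_\vartheta(Y_e)$ for the pairs within $\Gamma$, where $y_0=\kappa\ln r$ and $\vartheta=1-\kappa/\kappa'\le c\eta$.

Write $j_r=\kappa\log_2(1/r)\ge j_0$. The squared Hellinger distance is subadditive over products. Between the two conditional laws of the distance matrix, it is therefore at most a constant times $c^2\eta^2\Sigma$, where

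$$\Sigma=\sum_{e\subset\Gamma,\ j_e>j_r}(1+j_e-j_r)^2\,4^{l_e}.$$

*Step 3: averaging.* Fix a pair $e$, and condition on its two points and on the event that $e\subset\Gamma$ and $j_e=j>j_r$. Any other data point shares $j+b_l$ leading bits with a given member of $e$ with probability $2^{-j-b_l}\le r^\kappa2^{-b_l}$. If the query is not in $e$, its probability of doing so is $2^{j_0-j-b_l}\le2^{-b_l}$. Thus, conditionally,

$$\Pr[l_e>l]\lesssim(1+\nu)2^{-\kappa l},\qquad\mathrm E\,4^{l_e}\lesssim\sum_{l\ge0}4^l\min\{1,(1+\nu)2^{-\kappa l}\}\lesssim(1+\nu)^{2/\kappa}.$$

The last inequality uses $\kappa>2$.

The expected number of pairs within $\Gamma$ with $j_e=j$ is at most $(n^2\mu(\Gamma)+n)2^{-j}$. This is $O(n^2R^\kappa2^{-j})$, because $nR^\kappa\ge1$. Summing over $j>j_r$ and applying Lemma 1, we find

$$\eta^2\,\mathrm E\Sigma\lesssim\eta^2n^2(rR)^\kappa(1+\nu)^{2/\kappa}\lesssim1 .$$

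Total variation is bounded by Hellinger distance. By Jensen's inequality, the two unconditional laws of the distance matrix are therefore within $O(c)$ in total variation. Choose $c$ so that this is at most $1/3$.

An estimate cannot be at distance less than $c\eta$ from both $\kappa$ and $\kappa'$. Its two failure probabilities thus sum to at least $2/3$. One of them is at least $1/3$ on average over the masks and the query, and hence for some fixed choice of both.

*Step 4: query distances.* The last assertion follows from the two-point argument of Hall and Welsh (1984). Repeat Step 1 with $\eta=n^{-\gamma_0}$, $r=\eta^{1/\rho}$ and $\Gamma=M$. The two laws of a query distance agree above $r$, and give mass $c_0r^\kappa$ to $[0,r]$. Conditioned on that interval, they are power laws with exponents $\kappa$ and $\kappa'$. The Kullback–Leibler divergence for $n$ observations is

$$nc_0r^\kappa\left(\frac{\kappa'}\kappa-1-\ln\frac{\kappa'}\kappa\right)\lesssim c^2nr^\kappa\eta^2=c^2 .$$

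Pinsker's inequality completes the proof as in Step 3. □

## 6 Conclusion

When the tail model holds uniformly around the query in a metric space, distances among neighbors improve the rate at which LID can be estimated. For $\kappa\ge3$, Theorems 3 and 4 identify the minimax exponent as $\gamma$ over $\mathcal C$ whenever $\Delta\ge\Delta_*$, and over $\mathcal C^\circ$ for every $\rho$. When $\Delta\ge2/\kappa$, the pooled expansion dimension already attains the optimal order. In that range, Theorem 2 gives asymptotic confidence intervals whose length exceeds this order by an arbitrarily slowly growing factor.

Several cases are not settled here. For $\Delta<2/\kappa$ a logarithmic gap remains. Over $\mathcal C$ with $\Delta<\Delta_*$, the upper bound improves on the classical rate but does not match our lower bound. We have not proved a lower bound for $\kappa<3$, and the estimators do not adapt to unknown $\rho$ and $\beta$.

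The lower bound concerns general metrics. For Euclidean data with $\beta=\infty$ the upper bounds still apply, but $\kappa$ must then be an integer (Marstrand 1964), and an estimate can also be rounded, as in Farahmand et al. (2007).
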